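\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\grad}{\mathrm{grad}^{g}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\flow}{f_{\mathrm{low}}}

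\title[A short convergence proof for the landing method]
{Global Convergence of the Landing Method:\\
a short proof from one expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Landing methods handle equality constraints $c(x)=0$ by combining a tangent
step, which lowers the objective $f$, with a normal step, which lowers the
infeasibility. Goyens and Feppon recently proved that an Armijo line search on
the nonsmooth merit function $f+\mu\norm{c}$ makes these methods globally
convergent, with rates $K^{-1/2}$ for stationarity and $K^{-1}$ for
feasibility. We give a self-contained proof of their theorem in about a page.

Writing the constraint value as a length times a unit vector removes the
nonsmoothness from the leading term of the merit function along the search
direction. One expansion, valid at feasible and infeasible points alike, then
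settles the whole line search. A shift of the merit function makes it monotone
across penalty updates. Our constants are at least as good as the original
ones, once three slips in the latter are corrected.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Keeping every iterate feasible can be the most expensive part of an algorithm
for constrained optimization. The \emph{landing method} of
\citet{ablin2022} avoids this cost by reaching feasibility only in the limit.
Let $f\colon\calE\to\mathbb{R}$ and $c\colon\calE\to\calF$ be continuously
differentiable maps on Euclidean spaces with $0<\dim\calF<\dim\calE$. For the
problem
\begin{equation}\tag{P}\label{eq:P}
  \min_{x\in\calE}\ f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
\citet{goyens2026} study the iteration
\begin{subequations}\label{eq:landing}
\begin{align}
  x_{k+1}&=x_k+\alpha_k\bigl(d_T(x_k)+d_N(x_k)\bigr),\\
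  d_T(x)&=-\grad f(x),\\
  d_N(x)&=-\DD c(x)^{\dagger,g}H(x)\,c(x).
\end{align}
\end{subequations}
Here $g$ is a Riemannian metric on $\calE$ and $H(x)$ is a symmetric positive
definite operator on $\calF$. The constrained gradient and the pseudoinverse
are defined in Section~\ref{sec:geometry}. The step size $\alpha_k$ comes from
backtracking on the merit function
\[
  \phi_\mu(x)=f(x)+\mu\norm{c(x)},
\]
with a penalty parameter $\mu$ that may grow during the run. Their main result,
Theorem~6.8, establishes global convergence of this scheme with explicit rates.
Its proof rests on seven auxiliary statements, from Lemma~6.1 to
Proposition~6.7. We prove the theorem directly (Theorem~\ref{thm:main}).

\subsection*{Contributions}

\textbf{(i) One expansion for the line search.}
We write $c(x)=re$ with $r\ge0$ and $\norm{e}=1$. Since $d_N$ is linear in
$c(x)$, the linearized infeasibility after a step of size $t$ is
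$r\norm{e-tHe}$. This is a smooth function of $t$ near $0$, even when $r=0$.
The slope of the merit function and its remainder can therefore be read from
the same formula, and the remainder is visibly at most a fixed multiple of the
slope. Three parts of the original proof become unnecessary: the nonsmooth
calculus with its separate feasible and infeasible cases, the estimates with
$\norm{c(x)}$ in a denominator, and the minimization of a point-dependent
quotient to bound the step size.

\medskip
\textbf{(ii) A monotone potential.}
On the region $\norm{c}\le R$, the function $\phi_\mu-\mu R$ cannot increase
when $\mu$ increases. The line search and the penalty update thus both lower
it, and the final summation has no error terms.

\medskip
\textbf{(iii) Constants.}
The algorithm and the assumptions are those of \citet{goyens2026}. The
constants printed there need three small corrections, without which the stated
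bounds are false. We obtain the corrected constants or better ones; see
Section~\ref{sec:constants}.

\subsection*{Contents}
Section~\ref{sec:history} describes earlier analyses and what we take from
them. Section~\ref{sec:geometry} fixes the notation.
Section~\ref{sec:global} contains the proof and the comparison of constants.

\section{Earlier analyses of merit-function methods}\label{sec:history}

Backtracking goes back to \citet{armijo1966}, and line searches on an exact
penalty function for Sequential Quadratic Programming (SQP) to
\citet{han1977}. The usual analysis proves a uniform decrease per iteration and
sums it \citep{nocedal2006}. We keep this outline. For SQP, which corresponds
to $H=\mathrm{Id}$, \citet{berahas2021} give a detailed convergence proof with
the $\ell_1$ merit function, and \citet[Theorem~1]{curtis2024} derive the rates
considered here. \citet{smee2026} obtain such rates for an inexact Newton
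method with the $\ell_2$ merit function.

For landing iterations with a general $H$, \citet{schechtman2023} analyze
$\phi_\mu$ with fixed $\mu$ and small constant steps. \citet{shi2025} give a
short argument with adaptive $\mu$, but their steps are computed from Lipschitz
constants. That argument uses the contraction
$\norm{e-tHe}\le1-t\lmin$ for small $t$. It does not suffice for an Armijo test
with the exact slope, which involves $\inner{e}{He}$ and may demand a much
larger decrease. To our knowledge, the proof of \citet{goyens2026} is the only
earlier one for Algorithm~\ref{algo}.

Several ingredients below are borrowed. The lower bound on the slope is
Proposition~6.3 of \citet{goyens2026}, the least-norm comparison is their
Lemma~6.1, and the inequality $s\le(1+s^2)/2$ also underlies their Lemma~6.5.
All three are derived again where they are used. Modifying a merit function so
that penalty updates cannot increase it is a known device. Its usual form is
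the rescaling $(f-\flow)/\mu+\norm{c}$; see \citet{byrd2000} and
\citet[proof of Theorem~3.8]{oztoprak2026}. Our shift is a variant that
produces exactly the constant of Goyens and Feppon.

\section{Geometric setting and notation}\label{sec:geometry}

Norms and inner products without a subscript are Euclidean, and
$\norm{\xi}_g^2=g(\xi,\xi)$, with $g$ evaluated at the current point. Let
$\calD$ be the open set on which $\DD c(x)$ is onto. For $x\in\calD$, the
tangent space to the level set of $c$ through $x$ is
$\mathrm{T}_x=\ker\DD c(x)$.

The \emph{constrained gradient} $\grad f(x)$ is the vector of $\mathrm{T}_x$
such that $g(\grad f(x),\xi)=\DD f(x)\xi$ for all $\xi\in\mathrm{T}_x$.

The \emph{pseudoinverse} $\DD c(x)^{\dagger,g}$ maps $y\in\calF$ to the
solution of $\DD c(x)\xi=y$ that is $g$-orthogonal to $\mathrm{T}_x$. By
Pythagoras' theorem, this is the solution of least $g$-norm. We write
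$\DD c(x)^{\dagger}$ for the pseudoinverse in the Euclidean metric.

\section{Global convergence of the line search method}\label{sec:global}

\subsection{Assumptions}

We work under the five assumptions of \citet[Section~6.1]{goyens2026}.

\begin{assumption}\label{A1}
For some $R>0$, the region $\calR=\{x:\norm{c(x)}\le R\}$ is compact, and every
iterate and trial point lies in it. We set $\flow=\min_{\calR}f$.
\end{assumption}

\begin{assumption}\label{A2}
The derivatives $\DD f$ and $\DD c$ are Lipschitz continuous on $\calD$, and
$\norm{\nabla f}\le\norm{\nabla f}_\infty$ on $\calR$.
\end{assumption}

\begin{assumption}\label{A3}
We have $\calR\subset\calD$, and
$\norm{\DD c(x)^\dagger}\le\norm{\DD c^\dagger}_\infty$ for $x\in\calR$.
\end{assumption}

\begin{assumption}\label{A4}
On $\calR$,
$\underline g\norm{\xi}^2\le\norm{\xi}_g^2\le\bar g\norm{\xi}^2$ for all
$\xi\in\calE$, with $\underline g>0$.
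\end{assumption}

\begin{assumption}\label{A5}
On $\calR$, the eigenvalues of $H(x)$ lie in $[\lmin,\lmax]$, with $\lmin>0$.
\end{assumption}

Let $L_f,L_c>0$ be constants such that, for every iterate $x$ and every trial
point $x+s$ generated from it,
\begin{equation}\label{eq:taylor}
  f(x+s)-f(x)-\DD f(x)s\le\tfrac12L_f\norm{s}^2,\qquad
  \norm{c(x+s)-c(x)-\DD c(x)s}\le\tfrac12L_c\norm{s}^2.
\end{equation}

\begin{remark}
This is how $L_f$ and $L_c$ are used in the original proof. Lipschitz constants
of the derivatives will do if they are valid on the segments $[x,x+s]$. As
$\calR$ need not be convex, Lipschitz constants on $\calR$ alone may have to be
enlarged, but no further assumption is needed. Indeed, by compactness, $\calD$
contains all balls of some radius $\delta>0$ centered in $\calR$. For
$\norm{s}<\delta$, \eqref{eq:taylor} follows from \ref{A2}. For
$\norm{s}\ge\delta$, its left-hand sides are at most
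$B\le B\norm{s}^2/\delta^2$, where $B$ bounds them over $x,x+s\in\calR$.
\end{remark}

\subsection{Line search procedure}

Algorithm~\ref{algo} restates the method of \citet{goyens2026}, with the
initial penalty value indexed by $-1$. The symbol $\DD\phi_\mu(x)d$ denotes the
one-sided directional derivative.

\begin{algorithm}[ht]
\caption{Landing method with backtracking \citep{goyens2026}}\label{algo}
\begin{algorithmic}[1]
\Require $x_0$, \ $\eta\in(0,\frac12)$, \ $\beta\in(0,1)$, \
  $\rho\in(0,\lmin/2)$, \ $\mu_{-1}=1$
\For{$k=0,1,2,\dots$}
\State $d_k=d_T(x_k)+d_N(x_k)$
\State $\mu_k=\max\Bigl\{\mu_{k-1},
  \dfrac{\DD f(x_k)d_N(x_k)}{\rho\norm{c(x_k)}}\Bigr\}$ if $c(x_k)\ne0$, and
  $\mu_k=\mu_{k-1}$ otherwise
\State $\alpha_k=$ the first $t$ among $1,\beta,\beta^2,\dots$ with
  $\phi_{\mu_k}(x_k+td_k)\le\phi_{\mu_k}(x_k)+\eta t\,\DD\phi_{\mu_k}(x_k)d_k$
\State $x_{k+1}=x_k+\alpha_kd_k$
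\EndFor
\end{algorithmic}
\end{algorithm}

Our estimates involve the constants
\begin{equation}\label{eq:constants}
\begin{gathered}
  \kappa=\sqrt{\bar g}\,\norm{\DD c^\dagger}_\infty\lmax,\qquad
  \bar\mu=\max\Bigl\{1,
     \frac{\kappa\norm{\nabla f}_\infty}{\rho\sqrt{\underline g}}\Bigr\},\qquad
  L=\frac{L_f+\bar\mu L_c}{\underline g},\\
  M=\max\Bigl\{L,\frac{L\kappa^2R+\lmax^2}{\rho}\Bigr\},\qquad
  \underline\alpha=\min\Bigl\{1,\frac{2\beta(1-\eta)}{M}\Bigr\}.
\end{gathered}
\end{equation}
The next result covers one iteration.

\begin{proposition}[Uniform decrease]\label{prop:decrease}
Under \ref{A1}--\ref{A5}, every line search in Algorithm~\ref{algo}
terminates, $1\le\mu_k\le\bar\mu$, and
\begin{equation}\label{eq:decrease}
  \phi_{\mu_k}(x_{k+1})\le\phi_{\mu_k}(x_k)
  -\eta\underline\alpha
  \bigl(\norm{\grad f(x_k)}_g^2+\rho\mu_k\norm{c(x_k)}\bigr).
\end{equation}
\end{proposition}

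\begin{proof}
We drop the index $k$ and evaluate $\DD f$, $\DD c$ and $H$ at $x$. Write
$c(x)=re$ with $r\ge0$ and $\norm{e}=1$; any unit vector $e$ will do when
$r=0$. Then
\[
  d=u+rw,\qquad\text{where}\quad u=-\grad f(x),\quad
  w=-\DD c^{\dagger,g}He.
\]
The definitions in Section~\ref{sec:geometry} give
\[
  \DD f\,u=-\norm{u}_g^2,\qquad \DD c\,d=-rHe,\qquad g(u,w)=0,\qquad
  \norm{w}_g\le\norm{\DD c^\dagger He}_g\le\kappa.
\]
The quotient in the penalty update equals $\DD f\,w/\rho$, which is at most
$\bar\mu$. Hence $1\le\mu\le\bar\mu$ by induction, and
$r\,\DD f\,w\le\rho\mu r$.

Linearizing $f$ and $c$ gives, for $t\ge0$,
\begin{equation}\label{eq:expansion}
  \phi_\mu(x+td)=f(x)-t\norm{u}_g^2
  +r\bigl(t\,\DD f\,w+\mu\norm{e-tHe}\bigr)+E(t).
\end{equation}
Here $E(t)=o(t)$ by differentiability, and
$E(t)\le\frac12Lt^2\norm{d}_g^2$ at trial steps by \eqref{eq:taylor}. The term
$\norm{e-tHe}$ is smooth at $t=0$, with derivative $-\inner{e}{He}\le-2\rho$.
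Therefore
\begin{equation}\label{eq:slope}
  \Delta:=-\DD\phi_\mu(x)d
  =\norm{u}_g^2+r\bigl(\mu\inner{e}{He}-\DD f\,w\bigr)
  \ge\norm{u}_g^2+\rho\mu r.
\end{equation}
The same term satisfies
$\norm{e-tHe}\le\frac12(1+\norm{e-tHe}^2)
\le1-t\inner{e}{He}+\frac12t^2\lmax^2$.
Insert this in \eqref{eq:expansion} and use $r^2\le R\mu r$. At every trial
step,
\[
  \phi_\mu(x+td)-\phi_\mu(x)+t\Delta
  \le\frac{t^2}{2}\Bigl(L\norm{u}_g^2+(L\kappa^2R+\lmax^2)\,\mu r\Bigr)
  \le\frac{t^2}{2}M\Delta,
\]
the last inequality being \eqref{eq:slope}. So any trial step
$t\le2(1-\eta)/M$ is accepted, and the search stops with
$\alpha_k\ge\underline\alpha$. The Armijo test and \eqref{eq:slope} now give
\eqref{eq:decrease}.
\end{proof}

Summing \eqref{eq:decrease} yields the theorem of Goyens and Feppon.

\begin{theorem}[Global convergence and rates]\label{thm:main}
Assume \ref{A1}--\ref{A5}, and let
\[
  C=\frac{f(x_0)-\flow+\mu_0\norm{c(x_0)}+R(\bar\mu-\mu_0)}
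         {\eta\underline\alpha}.
\]
The iterates of Algorithm~\ref{algo} satisfy
\begin{equation}\label{eq:sum}
  \sum_{k=0}^{\infty}
  \bigl(\norm{\grad f(x_k)}_g^2+\rho\mu_0\norm{c(x_k)}\bigr)\le C.
\end{equation}
In particular, $\norm{c(x_k)}\to0$ and $\norm{\grad f(x_k)}_g\to0$, and for
every $K\ge1$,
\[
  \min_{0\le k<K}\norm{\grad f(x_k)}_g\le\sqrt{\frac{C}{K}},\qquad
  \min_{0\le k<K}\norm{c(x_k)}\le\frac{C}{\rho\mu_0K}.
\]
\end{theorem}

\begin{proof}
Let
\[
  V(x,\mu)=\phi_\mu(x)-\mu R=f(x)-\mu\bigl(R-\norm{c(x)}\bigr).
\]
For $x\in\calR$, this is nonincreasing in $\mu$. By \eqref{eq:decrease} and
$\mu_0\le\mu_k\le\mu_{k+1}$,
\[
  V(x_{k+1},\mu_{k+1})\le V(x_{k+1},\mu_k)\le V(x_k,\mu_k)
  -\eta\underline\alpha
  \bigl(\norm{\grad f(x_k)}_g^2+\rho\mu_0\norm{c(x_k)}\bigr).
\]
Since $V(x_k,\mu_k)\ge\flow-\bar\mu R$ for all $k$, summation gives
\eqref{eq:sum}. The terms of this series tend to zero, and one of the first $K$
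is at most $C/K$.
\end{proof}

As $\calR$ is compact and $\grad f$ is continuous on it, the iterates have
accumulation points, and each of them is a KKT point of \eqref{eq:P}.

\subsection{Comparison with the original constants}\label{sec:constants}

This subsection is not needed for the proof. In our notation, the step size
bound of \citet[Proposition~6.7]{goyens2026} is $2\beta(1-\eta)/M'$, where
\[
  M'=\max\Bigl\{L,\ \frac1\rho\Bigl(L\kappa^2R
  +\lmax^2\,\bar\mu\,\frac{L_f+\bar\mu L_c}{L_f+L_c}\Bigr)\Bigr\}.
\]
Their rates are $C_1/\sqrt K$ and $C_2/K$, where $C_1$ is our formula for $C$
with this step size bound, and $C_2=C_1/(\rho\mu_0)$. Three corrections are
required:
\begin{enumerate}
\item[(a)] $\bar\mu$ must be at least $1$, the initial penalty value;
\item[(b)] the first rate must have $\sqrt{C_1}$ in place of $C_1$;
\item[(c)] the step size bound must be capped at $1$, the first trial step.
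\end{enumerate}
With these corrections $M\le M'$, so Theorem~\ref{thm:main} implies their
bounds. This remains true if their $\mu_0$ is read as the initial value $1$,
because $C$ is nonincreasing in $\mu_0$.

\begin{remark}[The corrections are necessary]
Take $\calE=\mathbb{R}^2$, $c(x)=(\norm{x}^2-1)/2$, $R=1/4$, $L_f=L_c=1$, a
constant $H=h\in(0,1]$, and $\rho=h/3$. Let $\varepsilon>0$ be small. In both
examples below $\norm{d}^2\le h/2$ on $\calR$, so the identity
$c(x+td)=(1-th)c(x)+t^2\norm{d}^2/2$ keeps all trial points in $\calR$. Also,
$x_k\to x_0$ for each fixed $k$ as $\varepsilon\to0$.

First let $f(x)=\varepsilon\inner{(1,0)}{x}$, $h=1$ and $x_0=(0,1)$, with $g$
Euclidean. Without (a), $\bar\mu=O(\varepsilon)$ and $C_1$ is negative. With
(a), $C_1=O(\varepsilon)$, whereas
$\norm{\grad f(x_k)}_g/\varepsilon\to1$ for fixed $k$. Without (b), the first
rate thus fails for a large fixed $K$ and small $\varepsilon$.

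Next let $f=0$, $h=\varepsilon$, $g=\varepsilon^{-1}\inner{\cdot}{\cdot}$,
$c(x_0)=1/4$ and $\bar\mu=1$. Without (c), the step size bound is
$\beta(1-\eta)/(3\varepsilon)$, and $C_2$ does not depend on $\varepsilon$.
Since $c(x_k)\to1/4$ for fixed $k$, the second rate fails in the same way.
\end{remark}

\end{document}
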